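# A Short Convergence Proof for Distributed Sparsity-Aware Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

DiSparSenSe is a consensus-based dual subgradient algorithm for the convex relaxation of sensor selection under uncorrelated noise. Its main guarantee, due to Jamali-Rad, Simonetto, Ma, and Leus, states that the cost of the running average approaches the optimal cost at rate $O(1/t)$, up to an error floor. We give a short, self-contained proof under Slater's condition, for a fixed connected network with symmetric weights and a common initial multiplier. Earlier proofs estimate the disagreement among the sensors separately and insert the estimate into a subgradient analysis. We avoid that estimate. Consensus reduces a squared distance by an amount quadratic in the disagreement, whereas the harm caused by the disagreement is only linear. Completing a square therefore eliminates it within each iteration, and one telescoping sum gives both primal bounds. The error floor is explicit and valid for any positive number of consensus steps.

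**Index Terms**

Consensus, dual decomposition, primal recovery, sensor selection.

## I. Introduction

We study a network that must activate few sensors while meeting a prescribed mean squared error. In [1], this task is relaxed to a semidefinite program called SparSenSe, which is solved in the network by an algorithm called DiSparSenSe. Each sensor takes a subgradient step on its own copy of the multiplier, averages with its neighbors $\varphi$ times, and projects. The main theorem of [1], its Theorem 2, bounds the cost of the time-averaged selection from above and from below.

The proof in [1] combines the primal recovery of [3] with the consensus analysis of [4]. It constructs two supporting sequences, shows that one of them follows an $\epsilon$-subgradient method, and transfers the resulting estimates back to the sensors. This requires bounded multipliers and sufficiently large $\varphi$. The argument is generalized, with explicit constants, in [2].

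More direct analyses exist for related algorithms. The projected subgradient method is treated in [5], and saddle-point iterations in [6]. Closest to our work is [7], whose Lemma 2 is a one-step inequality for the primal-dual gap that we also use. There, the averaging step is handled by Jensen's inequality, and a disagreement term is left to a separate lemma. The same division into a descent lemma and a consensus lemma appears in [5], [6], and recently in [8].

Our observation is that the slack discarded by Jensen's inequality already pays for the disagreement. The ingredients are familiar. The quadratic decrease under averaging is a standard consensus tool [9]. For smooth problems, it is related to the penalty interpretation in [10], and the contraction of the disagreement is retained in the distance recursion of [11]. Testing with twice the optimal multiplier comes from [1], [2], which adapt an argument of [3]. We have not found the cancellation below in earlier work on nonsmooth dual decomposition.

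Under the assumptions of Section II, our contributions are the following.

i) We prove a primal-dual gap inequality by a single recursion, with no separate consensus estimate and no $\epsilon$-subgradients.

ii) We deduce primal and dual bounds for every $\varphi\ge1$, without assuming bounded multipliers.

iii) For bounded multipliers, we recover the theorem of [1] in its published form. For the algorithm as given in [1], we also bound the constraint violation.

Section II sets up the problem and the algorithm. Section III presents the convergence properties, Section IV compares the analyses, and Section V concludes. The proofs are in Appendix A.

## II. Problem Definition

### A. Centralized Optimization Problem

There are $m$ sensors with noise-normalized regressors $\tilde a_i\in\mathbb R^n$. Let $\gamma>0$ be the error target, $e_j$ the $j$-th unit vector, and $\mathcal U=\{u\in\mathbb R^n\mid u\ge0,\ \|u\|_1\le\gamma\}$. SparSenSe is the program

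$$
\underset{w\in[0,1]^m,\ u\in\mathcal U}{\text{minimize}}\ \|w\|_1\quad\text{s.t.}\quad
F_j(w,u)=\begin{bmatrix}\sum_i w_i\tilde a_i\tilde a_i^T&e_j\\ e_j^T&u_j\end{bmatrix}\succeq0,\quad j=1,\dots,n. \tag{1}
$$

We denote an optimal selection by $\hat w$.

The multipliers lie in the space $\mathbb H$ of $n$-tuples of symmetric $(n+1)\times(n+1)$ matrices. It carries the trace inner product, summed over the $n$ blocks, and the induced norm $\|\cdot\|$. Let $\mathcal G\subset\mathbb H$ be the cone of tuples with positive semidefinite (PSD) blocks.

Sensor $i$ holds $x_i=(w_i,u^i)\in\mathcal X_i=[0,1]\times\mathcal U$. Its share of the constraints is the affine map $h_i:\mathcal X_i\to\mathbb H$ with blocks

$$
[h_i(x_i)]_j=-\begin{bmatrix}w_i\tilde a_i\tilde a_i^T&e_j/m\\ e_j^T/m&u^i_j/m\end{bmatrix}. \tag{2}
$$

Thus $h(x)=\sum_ih_i(x_i)$ has blocks $-F_j(w,u)$, where $u=\frac1m\sum_iu^i\in\mathcal U$. The Lagrangian and the local dual functions are

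$$
\mathcal L(x,g)=\sum_{i=1}^m\big(w_i+\langle g,h_i(x_i)\rangle\big),\qquad
q_i(g)=\min_{x_i\in\mathcal X_i}\big(w_i+\langle g,h_i(x_i)\rangle\big), \tag{3}
$$

and $q=\sum_iq_i=\min_x\mathcal L(x,\cdot)$ is the dual function of (1).

By compactness, every block in (2) has Frobenius norm at most some $Q$ on $\mathcal X_i$. Put $M=\sqrt n\,Q$. Then $\|h_i\|\le M$, and $q_i$ is $M$-Lipschitz because it is a minimum of $M$-Lipschitz functions.

As in [1], we assume Slater's condition: some feasible point of (1) makes every $F_j$ positive definite. Strong duality with dual attainment [12, Sec. 5.9.1] then gives $\hat g\in\mathcal G$ such that

$$
\hat q:=\max_{g\in\mathcal G}q(g)=q(\hat g)=\|\hat w\|_1. \tag{4}
$$

### B. Distributed Algorithm

The network is fixed and connected. As in [1], its consensus matrix satisfies

$$
Z=Z^T,\qquad Z\mathbf 1=\mathbf 1,\qquad \rho\big(Z-\mathbf 1\mathbf 1^T/m\big)\le\nu, \tag{5}
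$$

where $\rho$ is the spectral radius and $0<\nu<1$. Fix a step-size $\beta>0$ and an integer $\varphi\ge1$. Let $\mathcal P$ be the Euclidean projection onto a set $\mathcal D$.

In [1], $\mathcal D=\mathcal G$, and projection onto a bounded set is mentioned as an alternative. To cover both, we allow any closed convex $\mathcal D\subseteq\mathcal G$ that contains $0$ and $2\hat g$, as the truncated set of [2] does.

**Algorithm 1** DiSparSenSe [1]

Start all sensors from the same $g_i^0=g^0\in\mathcal D$. For $k=0,1,\dots$, sensor $i$ performs these steps.

1. *Local optimization:* choose any minimizer $x_i^k$ in the definition of $q_i(g_i^k)$.
2. *Subgradient step:* $v_i^{k+1}=g_i^k+\beta h_i(x_i^k)$.
3. *Consensus and projection:* $g_i^{k+1}=\mathcal P\big[\sum_p[Z^\varphi]_{i,p}\,v_p^{k+1}\big]$.

The primal recovery recursion of [1] returns the running average $\hat x^t=\frac1t\sum_{k=0}^{t-1}x^k$. We write $\hat w^t$ for its selection vector and $\hat u^t$ for the network mean of its copies of $u$.

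**Remark 1.** Two scalings of the step-size $\alpha$ occur in [1]. Its update (19) uses $\beta=m\alpha$, while its recursion (58)–(59) corresponds to $\beta=\alpha$, as in [2]. We treat both by writing $\beta=\kappa\alpha$ with $\kappa\in\{1,m\}$.

## III. Convergence Properties of DiSparSenSe

Define

$$
\sigma=\nu^\varphi,\qquad \epsilon=\frac{\beta mM^2}{2(1-\sigma^2)}. \tag{6}
$$

Theorem 2 in Appendix A shows that $\|\hat w^t\|_1$ is within $\epsilon+O(1/t)$ of $\|\hat w\|_1$. The floor $\epsilon$ is proportional to the step-size, and the effect of the network is the single factor $1/(1-\sigma^2)$. Theorem 1 gives a corresponding statement for the dual objective at each sensor.

The theorem of [1] makes the additional assumption that

$$
\big\|[g_i^k]_j\big\|_F\le G\qquad\text{for all } i,j,k. \tag{7}
$$

It asserts that, for $t\ge1$,

$$
\|\hat w^t\|_1\le\|\hat w\|_1+\frac{nG^2}{2t\alpha/m}+\frac{\alpha m(\sqrt n\,Q+\tau)^2}{2}+\tau m\sqrt n\,G+m\psi_2, \tag{8}
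$$

$$
\|\hat w^t\|_1\ge\|\hat w\|_1-\frac{9nG^2}{2t\alpha/m}-\frac{\alpha m(\sqrt n\,Q+\tau)^2}{2}-\tau m\sqrt n\,G-m\psi_2. \tag{9}
$$

Here $\tau$ is a certain non-negative scalar, and $\psi_2$ is an unspecified positive function that increases with $\alpha$ and decreases with $\varphi$. Corollary 1 establishes (8)–(9) for every $\tau\ge0$, including $\tau=0$, with

$$
\psi_2=\frac{\alpha nQ^2}{2}\left(\frac{\kappa}{1-\nu^{2\varphi}}-1\right). \tag{10}
$$

This function has the required sign and monotonicity.

The last step of the proof in [1] also uses $\|\hat g\|\le\sqrt n\,G$, which is not part of (7). Proposition 2 shows that the theorem, with $\mathcal D=\mathcal G$, holds without this extra condition.

## IV. Comparison with Earlier Analyses

Table I lists what each analysis relies on. The works [6] and [7] address related algorithms with decreasing step-sizes. They allow time-varying graphs, which we do not consider.

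**TABLE I: Ingredients of the Convergence Proofs**

| Analysis | Separate disagreement estimate | $\epsilon$-subgradients | Large $\varphi$ | Bounded multipliers assumed |
|---|---|---|---|---|
| [1], [2] | yes | yes | yes | yes |
| [6] | yes | no | no | yes |
| [7] | yes | no | no | no |
| Theorem 2 below | no | no | no | no |

The two-part approach can be streamlined for a fixed graph, but it still needs a second recursion. The disagreement $d_k$ of the multipliers obeys $d_{k+1}\le\sigma(d_k+\beta\sqrt m\,M)$. Solving this recursion and inserting the result into the descent inequality gives the floor $(1+\sigma)^2\epsilon$. Omitting that step thus shortens the proof and improves the constant.

Our floor is also no larger than the explicit one in [2, Thm. 5.3], where $\beta=\alpha$. With $M$ denoting the subgradient bound, that floor is at least $\alpha mM^2/2+6mbM$, where $b$ is the parameter called $\beta_0$ in [2]. The condition on $\varphi$ there implies $\sigma\le\frac12$ and $\sigma\alpha M\le b$. In that regime,

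$$
\epsilon-\frac{\alpha mM^2}{2}=\frac{mM}{2}\,(\sigma\alpha M)\,\frac{\sigma}{1-\sigma^2}\le\frac{mbM}{3}.
$$

## V. Conclusions

Under the assumptions of Section II, the convergence theorem of DiSparSenSe follows from one recursion for a squared distance, measured just before the consensus step. The disagreement is cancelled in that recursion and never has to be bounded. We have not treated the correlated-noise variant of [1], which has an additional inner loop.

## Appendix A: Convergence Analysis of DiSparSenSe

The assumptions of Section II hold throughout. Bold letters denote stacked vectors in $\mathbb H^m$, such as $\mathbf g^k=(g_1^k,\dots,g_m^k)$, and a bar denotes the mean over the sensors. For $z\in\mathbb H$, we write $[z]=(z,\dots,z)$. The projection $\mathcal P$ acts on each sensor's component and is nonexpansive.

**Proposition 1.** *For every $y\in\mathcal D$ and $t\ge1$,*

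$$
\mathcal L(\hat x^t,y)-\frac1t\sum_{k=0}^{t-1}q(\bar g^k)\le\frac{m\|g^0-y\|^2}{2\beta t}+\epsilon. \tag{11}
$$

*Proof:* Let $\mathbf W=Z^\varphi\otimes I$ and $\mathbf v^0=[g^0]$, so that $\mathbf g^k=\mathcal P[\mathbf W\mathbf v^k]$ for all $k\ge0$. Define

$$
E_k=\|\mathbf v^k-[y]\|^2,\qquad \mathbf r^k=\mathbf v^k-[\bar v^k],\qquad \delta_k=\|\mathbf r^k\|.
$$

By (5), $\mathbf W\mathbf v^k=[\bar v^k]+\mathbf W\mathbf r^k$ and $\|\mathbf W\mathbf r^k\|\le\sigma\delta_k$. Both $\mathbf r^k$ and $\mathbf W\mathbf r^k$ are orthogonal to every $[z]$. Nonexpansiveness and Pythagoras' theorem give

$$
\|\mathbf g^k-[y]\|^2\le\|\mathbf W\mathbf v^k-[y]\|^2\le E_k-(1-\sigma^2)\delta_k^2. \tag{12}
$$

Since $[\bar g^k]$ is the vector of the form $[z]$ nearest to $\mathbf g^k$, nonexpansiveness also gives

$$
\|\mathbf g^k-[\bar g^k]\|\le\big\|\mathbf g^k-[\mathcal P\bar v^k]\big\|\le\|\mathbf W\mathbf r^k\|\le\sigma\delta_k. \tag{13}
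$$

Let $\mathbf h^k=(h_i(x_i^k))_i$. By the choice of $x_i^k$, the Lipschitz property of $q_i$, the Cauchy–Schwarz inequality, and (13),

$$
\langle\mathbf h^k,\mathbf g^k-[y]\rangle=\sum_{i=1}^mq_i(g_i^k)-\mathcal L(x^k,y)\le q(\bar g^k)-\mathcal L(x^k,y)+\sqrt m\,M\sigma\delta_k. \tag{14}
$$

Now expand $E_{k+1}=\|\mathbf g^k-[y]+\beta\mathbf h^k\|^2$ and use (12), (14), and $\|\mathbf h^k\|^2\le mM^2$:

$$
2\beta\big(\mathcal L(x^k,y)-q(\bar g^k)\big)\le E_k-E_{k+1}+\beta^2mM^2+\Big\{2\beta\sqrt m\,M\sigma\delta_k-(1-\sigma^2)\delta_k^2\Big\}. \tag{15}
$$

Whatever the value of $\delta_k$, completing the square bounds the braces by $\beta^2mM^2\sigma^2/(1-\sigma^2)$. The right-hand side of (15) is therefore at most $E_k-E_{k+1}+2\beta\epsilon$. Sum over $k<t$ and divide by $2\beta t$. The claim follows because $E_0=m\|g^0-y\|^2$, $E_t\ge0$, and $\mathcal L(\cdot,y)$ is affine. ■

### A. Dual Objective Convergence

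The following result contains Theorem 1 of [1], with $\bar\varphi=1$. It is not needed for the primal bounds.

**Theorem 1.** *For every $\varphi\ge1$ and every sensor $i$,*

$$
\limsup_{k\to\infty}q(g_i^k)\ge\hat q-m\psi_1,\qquad \psi_1=\frac{\beta M^2}{2}\left(1+\frac{4m\sigma^2}{1-\sigma^2}\right). \tag{16}
$$

*Proof:* Take $y=\hat g$ in (15). This is allowed because $\mathcal D$ is convex and contains $0$ and $2\hat g$. We have $\mathcal L(x^k,\hat g)\ge\hat q$, and (13) gives $q(\bar g^k)\le q(g_i^k)+mM\sigma\delta_k$. Since $\sqrt m+m\le2m$,

$$
2\beta\big(\hat q-q(g_i^k)\big)\le E_k-E_{k+1}+\beta^2mM^2+\Big\{4\beta mM\sigma\delta_k-(1-\sigma^2)\delta_k^2\Big\}\le E_k-E_{k+1}+2\beta m\psi_1.
$$

Average over $k<t$ and let $t\to\infty$. ■

### B. Primal Objective Convergence

**Theorem 2.** *For every $\varphi\ge1$ and $t\ge1$, the following bounds hold.*

*(a) Upper bound:*

$$
\|\hat w^t\|_1\le\|\hat w\|_1+\frac{m\|g^0\|^2}{2\beta t}+\epsilon. \tag{17}
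$$

*(b) Lower bound:*

$$
\|\hat w^t\|_1\ge\|\hat w\|_1-\frac{m\|g^0-2\hat g\|^2}{2\beta t}-\epsilon. \tag{18}
$$

*Proof:* Each $\bar g^k$ lies in $\mathcal G$, so $q(\bar g^k)\le\hat q=\|\hat w\|_1$. Since $\mathcal L(\hat x^t,0)=\|\hat w^t\|_1$, claim (a) follows from (11) with $y=0$. For (b), the function $\mathcal L(\hat x^t,\cdot)$ is affine and $\mathcal L(\hat x^t,\hat g)\ge\hat q$, so

$$
\|\hat w^t\|_1=2\mathcal L(\hat x^t,\hat g)-\mathcal L(\hat x^t,2\hat g)\ge2\hat q-\mathcal L(\hat x^t,2\hat g).
$$

Apply (11) with $y=2\hat g$. ■

Theorem 2 already yields (8)–(9) under the conditions used in the proof in [1]. The next result removes the condition on $\|\hat g\|$. It adapts the centralized feasibility argument of [3, Prop. 1].

**Proposition 2.** *Let $\mathcal D=\mathcal G$ and assume (7). For all $t\ge1$ and all $j$,*

$$
F_j(\hat w^t,\hat u^t)\succeq-\frac{mG}{\beta t}\,I,\qquad
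\|\hat w^t\|_1\ge\|\hat w\|_1-\frac{mnG^2}{\beta t}-\epsilon. \tag{19}
$$

*If $\|\hat g\|\le\sqrt n\,G$, the term $\epsilon$ can be deleted.*

*Proof:* Consensus preserves the sum over the sensors, and projection onto the PSD cone adds a PSD matrix. Hence $m\bar g^{k+1}\succeq m\bar g^k+\beta h(x^k)$ blockwise. Summing over $k<t$ and using $g^0\succeq0$ gives

$$
\beta t\,h(\hat x^t)\preceq m\bar g^t.
$$

Together with (7), this proves the first inequality.

Let $y$ maximize $q$ over the compact convex set $\mathcal B=\{g\in\mathcal G\mid\|g\|\le\sqrt n\,G\}$, which contains every $\bar g^k$. Inner products of PSD matrices are non-negative, so

$$
\|\hat w^t\|_1=\mathcal L(\hat x^t,y)-\langle y,h(\hat x^t)\rangle\ge q(y)-\frac{m\langle y,\bar g^t\rangle}{\beta t}\ge q(y)-\frac{mnG^2}{\beta t}.
$$

If $\hat g\in\mathcal B$, then $q(y)=\hat q$. In general, apply (11) at the point $\hat g$, use $\mathcal L(\hat x^t,\hat g)\ge\hat q$ and $q(\bar g^k)\le q(y)$, and let $t\to\infty$. This gives $q(y)\ge\hat q-\epsilon$. ■

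**Corollary 1** (Theorem 2 of [1])**.** *Let $\beta=\kappa\alpha$ with $\kappa\in\{1,m\}$, and assume (7). Suppose that $\mathcal D=\mathcal G$, as in [1], or that $\|\hat g\|\le\sqrt n\,G$. Then (8) and (9) hold for all $t\ge1$, $\varphi\ge1$, and $\tau\ge0$, with $\psi_2$ given by (10).*

*Proof:* It suffices to take $\tau=0$. By (6) and (10), $\epsilon=\alpha mnQ^2/2+m\psi_2$. Moreover, $\beta\ge\alpha$ and $\|g^0\|^2\le nG^2$, so (17) implies (8). If $\|\hat g\|\le\sqrt n\,G$, then $\|g^0-2\hat g\|^2\le9nG^2$, and (18) implies (9). If $\mathcal D=\mathcal G$, then (19) implies (9). ■
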